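# On the Power of Context-Enhanced Learning in Arbitrary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In context-enhanced learning, a language model trains with helpful text in its context, takes no loss on that text, and is tested without it. Zhu, Panigrahi and Arora (2025) proved that gradient descent succeeds in this setting for one task in a two-layer surrogate model. They left actual transformers open.

We prove a guarantee for **every task and every pre-normalized causal softmax transformer**, of any depth and with any pretrained weights. Give each attention head a blank memory, withdraw the context gradually, and run a projected form of SGD with momentum. After $T$ examples, the expected loss *without* the context exceeds the original model's loss *with* it by $O(e^{3\beta}\sqrt H\,\bar\Gamma/\sqrt T)$. Here $H$ counts heads, $\beta$ bounds the attention logits on the context, and $\bar\Gamma$ measures the gradients met during training. The bound needs no convexity and does not depend on the length of the context.

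For models that tolerate small noise, we obtain a bound polynomial in depth with no assumption on gradients. We also treat token dropout and training of all weights. As a consequence, context-enhanced learning can teach every polynomial-size circuit from polynomially many examples. Exponential dependence on $\beta$ is necessary.

## 1. Introduction

A language model can often solve a task once a manual is placed in its prompt. One would like training to make that ability permanent. Zhu et al. (2025) formalized a way to do so, called *context-enhanced learning*: train on the answers alone while the manual is slowly taken away. On their multi-level translation task, this was far more sample-efficient than ordinary fine-tuning.

Their theory uses a surrogate in which layer $i$ applies $\mathrm{HardMax}(C_i+W_i)$, where $C_i$ comes from the context and $W_i$ is trained. They analyze a search procedure at every depth and gradient descent at depth two. Three questions remain.

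**Q1:** Does gradient training internalize a context in an actual transformer, at any depth and on any task?

**Q2:** Is the ability to do the task by in-context learning (ICL) enough, or must the model use a particular internal mechanism?

**Q3:** Which tasks become learnable, and does it matter how the context is withdrawn?

We answer these questions for transformers equipped with a trainable memory of the kind used in prefix tuning. The argument never examines how the model solves the task. Withdrawing a little context is almost the same as moving the memory in one fixed, unknown direction. The total increase in loss is then the optimizer's *regret* against that direction, and regret can be bounded on any loss landscape.

**Paper Overview:** Section 2 defines the model and the algorithm.

- Section 3.1 proves that the trained model matches the in-context loss, for supervised learning, distillation and reinforcement learning (Q1, Q2).
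- Sections 3.2 and 3.3 treat annealed token dropout and projected SGD on all weights. Section 3.4 explains the mechanism.
- Section 4 shows that every circuit becomes learnable, and that three features of our results cannot be removed (Q3).

Full proofs are in the appendix.

## 2. Setup

### 2.1 The Pretrained Transformer

The model has $H$ softmax heads in total over all layers, each of dimension $d$ and with full causal attention. It reads a fixed context of $N$ tokens and then $n$ task tokens (input, thoughts and answer) from a finite vocabulary.

By causality, the context gives each head a fixed cache $(k^c_j,v^c_j)_{j\le N}$. At task position $i$ the head computes $q_i,k_i,v_i$. Scale factors and rotary embeddings are absorbed into these vectors. All norms are Euclidean or Frobenius.

> **Assumption 2.1.** For every state of the residual stream, $\|q_i\|^2,\|k^c_j\|^2\le\beta$ and $\|v_i\|,\|v^c_j\|\le1$. The task keys $k_i$ are bounded by some constant, which enters none of our bounds.

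Every pre-normalized transformer satisfies this for some $\beta$, once the scale of the values is moved into the output projection.

### 2.2 Memory and Masks

Each head $h$ receives $M$ memory slots. Their parameters form a matrix $\theta_h\in\mathbb R^{M\times(1+d)}$ with rows $(a_m,b_m)$. Given a mask $\mu\in[0,1]^N$, the head's normalizer $Z_i$ and output $o_i$ are defined by

$$
(Z_i,\;Z_io_i)=\sum_{i'\le i}e^{q_i\cdot k_{i'}}(1,v_{i'})+\sum_{j=1}^N\mu_j\,e^{q_i\cdot k^c_j}(1,v^c_j)+N\,\theta_h^\top\phi(q_i).\tag{1}
$$

At $\theta=0$, $\mu=\mathbf 1$, this is exactly the pretrained model reading its context. At $\mu=\mathbf 0$ the context is not read at all. The feature map $\phi$ is fixed in advance.

> **Definition 2.2.** Let $0<\delta\le\frac12$. A smooth map $\phi:\mathbb R^d\to(0,\infty)^M$ is *$\delta$-accurate* if, whenever $\|q\|^2,\|k\|^2\le\beta$,
>
> **(F1)** $|\langle\phi(q),\phi(k)\rangle-e^{q\cdot k}|\le\delta$;
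>
> **(F2)** $\phi_m(q)\phi_m(-q)\ge e^{-\beta}\phi_m(0)^2$ for every $m$.

Lemma C.1 builds such a map from $M=\tilde O(de^{16\beta}\delta^{-6})$ Gaussian vectors, without seeing the context. Slot $m$ then acts as a prefix token with a random key, a capped logit, mass $a_m$ and value $b_m/a_m$.

Let $\mathcal U$ be the set of $\theta=(\theta_h)_{h\le H}$ such that, in every head,

$$
\|b_m\|\le a_m\ \text{ for all }m,\qquad \|\theta_h\|\le2e^{\beta/2},\qquad \langle a,\phi(0)\rangle\ge\tfrac12 .
$$

This set is compact and convex, and lies in the ball of radius $B=2e^{\beta/2}\sqrt H$. Projecting onto it is a second-order cone program. It contains the point $\theta^\circ$ with $a=\phi(0)$ and $b=0$ in every head.

### 2.3 Losses and Gradients

Write $L(\theta,\mu)$ for the population loss under an arbitrary task distribution. The benchmark is the in-context loss $L_{\rm ICL}=L(0,\mathbf 1)$.

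A *node* $\nu=(h,i)$ is a head at a task position. We consider three regimes. In each, one example produces a *signal* $\gamma_\nu\in\mathbb R^d$ at every node.

- **SFT.** The loss $\ell$ is a $C^1$ function of the logits, such as cross-entropy on the answer. The signal is the backpropagated derivative $\partial\ell/\partial o_\nu$.
- **RL.** The model samples a response $y\sim\pi(\cdot\mid x)$ and pays a cost $\ell(x,y)$. The signal is $\ell(x,y)\,\partial\log\pi(y\mid x)/\partial o_\nu$.
- **Noise.** Each $o_\nu$ is replaced by $o_\nu+\sigma\xi_\nu$, with independent standard Gaussians $\xi_\nu$, in both training and evaluation. The loss $\ell\in[0,1]$ is arbitrary, for instance the 0–1 error. The signal is $\ell\,\xi_\nu/\sigma$ (Williams, 1992).

In SFT and RL, the rest of the network is any composition of $C^1$ maps and ReLUs. In Noise it need only be measurable. In all three regimes we set

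$$
g=\sum_\nu\Big(\frac{\partial o_\nu}{\partial\theta}\Big)^{\!\top}\gamma_\nu,\qquad \Gamma=\sum_\nu\|\gamma_\nu\|,
$$

where (1) is differentiated with its queries, keys and values held fixed. Thus $g$ is the ordinary gradient in SFT, the policy gradient in RL, and the likelihood-ratio gradient in Noise.

### 2.4 Context-Enhanced Learning

> **Algorithm 1.** Set $\theta_0=0$ and $\Delta_1=\theta^\circ$. For $t=1,\dots,T$:
>
> 1. Draw $s_t$ uniformly from $[0,1]$ and put $\lambda_t=1-(t-1+s_t)/T$.
> 2. Choose the mask. **Fading:** $\mu=\lambda_t\mathbf 1$. **Dropout:** the $\mu_j$ are independent $\mathrm{Bernoulli}(\lambda_t)$ variables.
> 3. On one fresh example, compute $g_t$ and $\Gamma_t$ at memory $\theta_{t-1}+s_t\Delta_t/T$ and mask $\mu$.
> 4. Set $\theta_t=\theta_{t-1}+\Delta_t/T$ and $\Delta_{t+1}=\mathrm{Proj}_{\mathcal U}(\Delta_t-\eta_tg_t)$, where $\eta_t=B\big(\sum_{t'\le t}\|g_{t'}\|^2\big)^{-1/2}$.
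>
> Return $\theta_T$.

The momentum $\Delta_t$ is left unchanged as long as all gradients have been zero. The random evaluation point comes from Cutkosky, Mehta and Orabona (2023).

Fading adds $\log\lambda_t$ to the attention logits of context tokens. Dropout is the annealed dropout of Zhu et al., applied to cache entries. No loss is taken on the context, and the optimizer learns about its content only through $g_t$.

## 3. Mathematical Analysis

### 3.1 Sample Complexity of Context-Enhanced Learning

> **Theorem 3.1 (Main theorem).** Take any transformer satisfying Assumption 2.1, any context, any task, and any of the three regimes. Let $\phi$ be $\delta$-accurate with $\delta\le T^{-1/2}$. Then Algorithm 1 with Fading satisfies
> $$
> \mathbb E\,L(\theta_T,\mathbf 0)\;\le\;L_{\rm ICL}+\frac{168\,e^{3\beta}\sqrt H\;\bar\Gamma}{\sqrt T},\qquad \bar\Gamma=\mathbb E\Big(\frac1T\sum_{t=1}^T\Gamma_t^2\Big)^{1/2}.
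> $$

The theorem bounds the population loss of the last iterate, at the rate familiar from convex optimization. The MLP layers enter only through $\bar\Gamma$, a quantity observed during the run. When $\beta$ is logarithmic in the problem size, $e^{3\beta}$ is polynomial. Three cases are of particular interest.

- **Fine-tuning.** If the model does the task in context, it learns to do the task without context, whatever mechanism it uses.
- **Context distillation.** If $\ell$ is the KL divergence from the prompted model, then $L_{\rm ICL}=0$. The theorem bounds the final divergence.
- **Reinforcement learning.** Outcome rewards suffice to retain the performance obtained with a hint. The probability of success without the hint does not appear in the bound and may be exponentially small.

Backpropagated signals can grow exponentially with depth. The signals of the Noise regime cannot, since $\mathbb E\,\Gamma_t^2\le\mathbb E(\sum_\nu\|\xi_\nu\|/\sigma)^2\le(Hn)^2d/\sigma^2$. Jensen's inequality gives the following.

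> **Corollary 3.2 (Any depth).** In the Noise regime,
> $$
> \mathbb E\,L(\theta_T,\mathbf 0)\le L_{\rm ICL}+\frac{168\,e^{3\beta}H^{3/2}n\sqrt d}{\sigma\sqrt T}.
> $$

So if $\beta$ is logarithmic and the in-context ability survives inverse-polynomial noise, polynomially many examples suffice to internalize it.

### 3.2 Annealed Dropout

Removing whole tokens also works once the context is long enough that each token has little influence.

> **Theorem 3.3.** In the Noise regime, let $\sigma\le1$, $N\ge3$ and $\delta\le T^{-1/2}$. For an absolute constant $C$, Algorithm 1 with Dropout satisfies
> $$
> \mathbb E\,L(\theta_T,\mathbf 0)\le L_{\rm ICL}+C\,\frac{e^{3\beta}H^{3/2}n\sqrt d}{\sigma\sqrt T}+C\,\frac{e^{6\beta}Hn}{\sigma^2N}.
> $$

A long context need not drown out the input, because $\beta$ does not restrict the task keys. Corollary 4.1 uses this freedom.

### 3.3 Training All Weights

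Let the original weights $W$ vary in a compact convex set $\Omega$ that contains the pretrained weights $W_0$ and on which Assumption 2.1 holds. The cache is recomputed from the current $W$. Consider SFT or RL with a $C^2$ network and loss, under Fading, on the compact convex set

$$\{(W,\theta,\lambda):W\in\Omega,\ \lambda\in[0,1],\ \theta\in(1-\lambda)\mathcal U\}.$$

On this set, let $\Lambda>0$ be a Lipschitz constant of $\nabla L$. Let $V$ bound the variance of a one-example gradient in $z=(W,\theta)$, and let $\Gamma_*$ bound $\mathbb E\,\Gamma$. All three can be taken finite.

> **Theorem 3.4.** Let $\phi$ be $\delta$-accurate. Start from $z_0=(W_0,0)$ and run
> $$
> z_{t+1}=\mathrm{Proj}_{\Omega\times\frac{t+1}T\mathcal U}\big(z_t-\hat g_t/\Lambda\big),
> $$
> where $\hat g_t$ averages the gradients of $J$ fresh examples at mask $(1-t/T)\mathbf 1$. Then
> $$
> \mathbb E\,L(z_T,\mathbf 0)\le L_{\rm ICL}+\frac{\Lambda(B^2+1)}{2T}+\frac{TV}{2\Lambda J}+24e^{2\beta}\delta\,\Gamma_* .
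> $$

The two middle terms sum to at most $\varepsilon$ when $T\ge\Lambda(B^2+1)/\varepsilon$ and $J\ge TV/(\Lambda\varepsilon)$. Smoothness and bounded variance ordinarily guarantee only an approximate stationary point. Here they bound the loss itself.

### 3.4 Insight: Lost Context Is Regret

Consider the memory

$$
u_h=\frac1N\sum_{j=1}^N\phi(k^c_j)\,(1,v^c_j)^\top .\tag{2}
$$

By (F1), adding $\lambda u$ to the memory has almost the same effect on (1) as reading the context with mask $\lambda\mathbf 1$. This holds for *all* queries, so it remains true however training changes the hidden states.

To see why this helps, suppose the correspondence were exact, so that $L(\theta,\lambda\mathbf 1)=F(\theta+\lambda u)$ with $F$ smooth. Let $\lambda=1-t$ and run gradient flow $\dot\theta=-\kappa\nabla F$ for unit time. Then

$$
\frac{dL}{dt}=-\langle\nabla F,u\rangle-\kappa\|\nabla F\|^2\le\frac{\|u\|^2}{4\kappa}.
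$$

Withdrawal can raise the loss quickly only where the gradient is large, and there the optimizer lowers it faster. Plateaus and local minima do no harm, because training starts at low loss and need only stay there.

In Algorithm 1, step $t$ changes the loss by about $\langle g_t,\Delta_t-u\rangle/T$ in expectation. The sum of these terms is the average regret of online gradient descent against $u$. The full proof must also control the softmax normalizer. The last constraint in $\mathcal U$ does this by making the memory take over the attention mass that the context gives up, which removes $N$ from the bound.

## 4. Power and Limits

### 4.1 Every Circuit Can Be Taught

> **Corollary 4.1.** Let $\Phi(c,x)$ be a Boolean circuit with inputs $c\in\{\pm1\}^{n_0}$ and $x\in\{\pm1\}^n$, and let $\varepsilon\in(0,1)$. There is a polynomial-size transformer, depending only on $\Phi$ and $\varepsilon$, with the following property. For every $c$ and every distribution of $x$, Algorithm 1 with Dropout in the Noise regime learns $x\mapsto\Phi(c,x)$ to expected error $\varepsilon$. The context consists of copies of $c$, dropout amounts to deleting tokens from this text, and $N,M,T\le\mathrm{poly}(n_0,n,1/\varepsilon)$.

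Taking $\Phi$ universal gives one model that can be taught every circuit of a given size. This includes multi-level translation, with the phrasebooks as $c$ and the index of an output bit as part of $x$.

Without the context, this class is hard. It contains the parities, for which statistical query learners need exponentially many queries or exponentially small tolerance (Kearns, 1998; Blum et al., 1994). If pseudorandom functions exist, no polynomial-time algorithm learns it from examples (Goldreich et al., 1986).

### 4.2 What Cannot Be Removed

> **Proposition 4.2.**
>
> **(a) Exponential dependence on $\beta$.** There is a family of SFT tasks with $H=1$, $\Gamma\le6$ and $L_{\rm ICL}<0.05$ on which the following holds. Any learner that sees only $T\le\lfloor e^\beta\rfloor/2$ examples, with their losses and memory gradients, has average final loss above $0.34$.
>
> **(b) Fading for short contexts.** There is an SFT task with $N=1$, $\beta=0$ and $L_{\rm ICL}<0.05$ on which Algorithm 1 with Dropout ends at loss $\log2$ for every $T$.
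>
> **(c) Added memory.** There is a task that a transformer without absolute position embeddings solves with a one-token context, but that no choice of its weights solves without one.

Thus, in answer to Q2, in-context ability suffices under Fading, while under Dropout it can fail when single tokens carry much influence.

## 5. Related Works

**Privileged information and context distillation.** Training with information unavailable at test time goes back to Vapnik and Vashist (2009). Language-model versions include context distillation (Snell et al., 2022), progressive prompt removal (Zou et al., 2024), trained caches (Eyuboglu et al., 2025) and privileged guidance in RL (Qu et al., 2026). These studies of language models are mainly empirical. The closest theory is that of Zhu et al. (2025), whose framework and annealing idea we use.

**Provable internalization.** Tsilivis et al. (2026) prove that a simplified one-layer transformer internalizes a chain of thought for parity. Huang et al. (2026) do so for a multi-layer model with prescribed gates and rounded weights. Both supervise intermediate tokens, and both analyze a particular task and architecture. We know of no earlier guarantee for internalization by gradient training in an arbitrary pretrained transformer.

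**Writing prompts into weights.** Memory inside attention appears in Sukhbaatar et al. (2019) and Li and Liang (2021). The additive form (1) and the summary (2) are due to Liang et al. (2024) and, for linearized attention, Chen et al. (2024). Anyone who reads the cache can compute $u$ directly, just as one can set $W_i=C_i$ in the surrogate. Our contribution is that gradients of the task loss reach the same loss. Liang et al. also prove convergence for a stylized single attention layer in the neural tangent regime. Our features are a capped version of those of Choromanski et al. (2021).

**Non-convex optimization.** Analyses of continuation methods typically assume local strong convexity or gradient domination along the path (Hazan et al., 2016; Gargiani et al., 2020). Cutkosky et al. (2023) introduced the reduction from non-convex optimization to online learning that underlies Lemma B.1, and used it to find stationary points. Here the vanishing context supplies a fixed comparator, which turns their identity into a bound on the final loss.

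## 6. Discussion, Limitations, and Future Work

What a transformer can do with a fixed context, gradient training can teach it to do without one. This follows from the form of softmax attention and needs no model of the computation inside the network.

The results have limits. We add memory and constrain its updates, so we do not analyze AdamW on an unmodified model. The factor $e^{3\beta}$ and the memory size $\tilde O(de^{16\beta}T^3)$ are too large to be numerically informative for deployed models. Proposition 4.2(a) shows that avoiding exponential dependence on $\beta$ requires further hypotheses. With backpropagation, $\bar\Gamma$ may be large in deep networks.

We also do not treat sliding-window attention or contexts that vary with the input. Finally, the guarantee concerns loss on the training distribution. Whether the trained memory keeps the context private remains open.

## References

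- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Barbero et al. (2024). Transformers need glasses! Information over-squashing in language tasks. NeurIPS.
- Chen, Hu, Jin, Lee, Kawaguchi (2024). Exact conversion of in-context learning to model weights in linearized-attention transformers. arXiv:2406.02847.
- Choromanski et al. (2021). Rethinking attention with Performers. ICLR.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- Eyuboglu et al. (2025). Cartridges: Lightweight and general-purpose long context representations via self-study.
- Gargiani, Zanelli, Tran-Dinh, Diehl, Hutter (2020). Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298.
- Goldreich, Goldwasser, Micali (1986). How to construct random functions. JACM.
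- Hazan, Levy, Shalev-Shwartz (2016). On graduated optimization for stochastic non-convex problems. ICML.
- Huang, Zhu, Wang, Jiao, Russell, Sojoudi, Mei (2026). Transformers provably learn to internalize chain-of-thought. arXiv:2605.28600.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. JACM.
- Li, Liang (2021). Prefix-tuning: Optimizing continuous prompts for generation. ACL.
- Liang, Shi, Song, Yang (2024). Towards infinite-long prefix in transformer. arXiv:2406.14036.
- Qu, Setlur, Smith, Salakhutdinov, Kumar (2026). POPE: Learning to reason on hard problems via privileged on-policy exploration. arXiv:2601.18779.
- Snell, Klein, Zhong (2022). Learning by distilling context.
- Streeter, McMahan (2010). Less regret via online conditioning.
- Sukhbaatar et al. (2019). Augmenting self-attention with persistent memory.
- Tsilivis, Joshi, Medvedev, Kempe, Srebro (2026). Learning through internalization. arXiv:2606.20937.
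- Vapnik, Vashist (2009). A new learning paradigm: Learning using privileged information. Neural Networks.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning.
- Zhu, Panigrahi, Arora (2025). On the power of context-enhanced learning in LLMs. arXiv:2503.01821.
- Zou et al. (2024). PromptIntern: Saving inference costs by internalizing recurrent prompt during large language model fine-tuning.

# Appendix

## A. Overview of the Appendix and Common Notations

Appendix B proves the three theorems, Appendix C constructs the features, and Appendix D proves the results of Section 4. We write

$$
P=Hn,\qquad |\mu|=\sum_j\mu_j,\qquad R=\frac N{|\mu|+(1-\lambda)N},\qquad p=\sum_\nu\sum_{j=1}^N\Big\langle\gamma_\nu,\frac{\partial o_\nu}{\partial\mu_j}\Big\rangle .
$$

Under Fading, $R=1$. The scalar $p$ is the analogue of $g$ for the mask and is used only in the analysis.

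By convexity, $\alpha\,\mathcal U+\alpha'\mathcal U=(\alpha+\alpha')\,\mathcal U$ for $\alpha,\alpha'\ge0$. Hence Algorithm 1 computes $g_t$ at a memory in $(1-\lambda_t)\mathcal U$.

## B. Upper Bound: Context-Enhanced Learning in Any Transformer

### B.1 Useful Lemmas

**Lemma B.1 (Reduction to regret).** Let $\mathcal L(\theta,\lambda)$ be defined for $\lambda\in[0,1]$ and $\theta\in(1-\lambda)\mathcal U$, and fix $u\in\mathcal U$. Suppose each point carries a random pair $(g,\chi)$ with uniformly bounded second moments. Suppose also that, for every point and every $\Delta\in\mathcal U$, the map $s\mapsto\mathcal L(\theta+s\Delta,\lambda-s)$ is absolutely continuous on $[0,\lambda]$, and

$$
\frac d{ds}\mathcal L(\theta+s\Delta,\lambda-s)\le\mathbb E\big[\langle g,\Delta-u\rangle+\chi\big]\quad\text{for almost every }s,\tag{3}
$$

where the pair is drawn at $(\theta+s\Delta,\lambda-s)$. Then the updates of Algorithm 1 give

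$$
\mathbb E\,\mathcal L(\theta_T,0)\le\mathcal L(0,1)+\frac{3B}T\,\mathbb E\Big(\sum_t\|g_t\|^2\Big)^{1/2}+\frac1T\sum_t\mathbb E\,\chi_t .
$$

*Proof.* Condition on the first $t-1$ steps, which determine $\theta_{t-1}$ and $\Delta_t$. Integrate (3) over $s\in[0,1/T]$. Since $s_t$ is uniform,

$$
\mathcal L\big(\theta_t,1-\tfrac tT\big)-\mathcal L\big(\theta_{t-1},1-\tfrac{t-1}T\big)\le\frac1T\,\mathbb E\big[\langle g_t,\Delta_t-u\rangle+\chi_t\mid\text{past}\big].
$$

The left side telescopes.

It remains to prove the standard adaptive regret bound (Streeter and McMahan, 2010). Put $S_t=\sum_{t'\le t}\|g_{t'}\|^2$ and discard the initial steps with $S_t=0$. Projection onto $\mathcal U$ does not increase the distance to $u$, so

$$
\langle g_t,\Delta_t-u\rangle\le\frac{\|\Delta_t-u\|^2-\|\Delta_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|^2 .
$$

We have $\|\Delta_t-u\|\le2B$, and $\eta_t$ is nonincreasing. Summation by parts bounds the sum of the first terms by $2B^2/\eta_T=2B\sqrt{S_T}$. Since $\|g_t\|^2/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$, the second terms sum to at most $B\sqrt{S_T}$. ∎

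**Lemma B.2 (Attention estimates).** Let $\phi$ be $\delta$-accurate and let $u$ be given by (2). Then $u\in\mathcal U$. For $\theta\in(1-\lambda)\mathcal U$ and any mask, every node satisfies

$$
\|o_\nu\|\le1,\qquad N/Z_\nu\le12e^{2\beta}R.\tag{4}
$$

Moreover, for any signals,

$$
\|g\|\le24e^{5\beta/2}R\,\Gamma,\qquad|\langle g,u\rangle-p|\le24e^{2\beta}\delta R\,\Gamma .\tag{5}
$$

*Proof.* **Membership.** By (F1), $\|\phi(q)\|^2\le e^\beta+\frac12\le2e^\beta$ whenever $\|q\|^2\le\beta$. So each matrix $\phi(k_j^c)(1,v_j^c)^\top$ has norm at most $2e^{\beta/2}$. Its rows satisfy $\|b_m\|\le a_m$, and $\langle\phi(k^c_j),\phi(0)\rangle\ge1-\delta\ge\frac12$. Averaging over $j$ gives $u\in\mathcal U$.

**Proof of (4).** The output $o_\nu$ is a convex combination of vectors of norm at most one.

For the normalizer, let $a$ be the mass vector of one head of a point of $\mathcal U$. By (F2) and Cauchy–Schwarz,

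$$
\frac12\le\langle a,\phi(0)\rangle\le e^{\beta/2}\sum_ma_m\sqrt{\phi_m(q)\phi_m(-q)}\le e^{\beta/2}\sqrt{\langle a,\phi(q)\rangle\,\langle a,\phi(-q)\rangle}.
$$

Also $\langle a,\phi(-q)\rangle\le\|a\|\,\|\phi(-q)\|\le2\sqrt2\,e^\beta$. Therefore $\langle a,\phi(q)\rangle\ge e^{-2\beta}/12$. Equation (1) now gives

$$
Z_\nu\ge e^{-\beta}|\mu|+\frac{e^{-2\beta}}{12}(1-\lambda)N\ge\frac{e^{-2\beta}N}{12R}.
$$

**Proof of (5).** If the right side of (1) moves with velocity $F=(F_0,F')$, then $o_\nu$ moves with velocity $(F'-F_0o_\nu)/Z_\nu$. The inner product of this velocity with $\gamma_\nu$ is $\langle\zeta_\nu,F\rangle$, where

$$
\zeta_\nu=\frac{(-\langle\gamma_\nu,o_\nu\rangle,\ \gamma_\nu)}{Z_\nu},\qquad N\|\zeta_\nu\|\le12\sqrt2\,e^{2\beta}R\,\|\gamma_\nu\| .
$$

Hence the block of $g$ for head $h$ is $N\sum_i\phi(q_{h,i})\zeta_{h,i}^\top$, which gives the first bound. Using the cache of the head of $\nu$ in each term, we also have

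$$
\langle g,u\rangle-p=\sum_\nu\sum_{j=1}^N\big(\langle\phi(q_\nu),\phi(k^c_j)\rangle-e^{q_\nu\cdot k^c_j}\big)\,\big\langle\zeta_\nu,(1,v^c_j)\big\rangle .
$$

By (F1), its absolute value is at most $\sqrt2\,\delta N\sum_\nu\|\zeta_\nu\|$. This gives the second bound. ∎

**Lemma B.3 (Derivatives of the loss).** Let $\theta\in(1-\lambda)\mathcal U$ and $\Delta\in\mathcal U$. In each regime, $s\mapsto L(\theta+s\Delta,(\lambda-s)\mathbf 1)$ is Lipschitz on $[0,\lambda]$, with derivative $\mathbb E[\langle g,\Delta\rangle-p]$ almost everywhere. In the Noise regime, $L$ is $C^2$ in $(\theta,\mu)$, with $\nabla_\theta L=\mathbb E\,g$ and $\sum_j\partial_{\mu_j}L=\mathbb E\,p$ at every mask.

*Proof.* Each token attends to itself, so the normalizers are bounded away from zero. The parameters $(\theta,\mu)$ range over a compact set and enter the network only through (1).

**SFT.** Fix an example. Every intermediate value is Lipschitz in $s$. For Lipschitz $f$, we have $(\mathrm{ReLU}\circ f)'=\mathbb 1[f>0]f'$ almost everywhere, because $f'=0$ almost everywhere on $\{f=0\}$. By induction over the computation graph, the chain rule used by backpropagation is valid for almost every $s$. It yields $\ell'=\langle g,\Delta\rangle-p$. Now average over the finitely many examples.

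**RL.** The loss is the finite sum $\mathbb E_x\sum_y\pi(y\mid x)\ell(x,y)$. Apply the same argument to $\log\pi(y\mid x)$ and use $\pi'=\pi\,(\log\pi)'$.

**Noise.** Order the nodes as they are computed. Given the example, the noisy outputs $\tilde o$ have density

$$
\pi(\tilde o)=\prod_\nu\mathcal N(\tilde o_\nu;\,o_\nu,\sigma^2I).\tag{6}
$$

The queries, keys and values defining $o_\nu$ are functions of the example and of earlier noisy outputs. The loss is a function of the example and $\tilde o$. Thus, for fixed $\tilde o$, all dependence on $(\theta,\mu)$ is the explicit dependence in (1).

That dependence is smooth, with derivatives of each order bounded uniformly in $\tilde o$. We may therefore differentiate $\int\ell\,\pi$ twice under the integral. In any direction, $(\log\pi)'=\sum_\nu\langle\xi_\nu,o_\nu'\rangle/\sigma$, which gives the stated formulas. ∎

The signals are bounded in SFT and RL by compactness, and have bounded second moments in Noise. So the moment hypothesis of Lemma B.1 holds in the applications below.

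### B.2 Proof of Theorem 3.1

Take $\mathcal L(\theta,\lambda)=L(\theta,\lambda\mathbf 1)$, so that $R=1$. By Lemma B.3 and (5), condition (3) holds with $\chi=24e^{2\beta}\delta\,\Gamma$. Lemma B.1 and the first bound in (5) give

$$
\mathbb E\,L(\theta_T,\mathbf 0)-L_{\rm ICL}\le\frac{3B\cdot24e^{5\beta/2}\,\bar\Gamma}{\sqrt T}+24e^{2\beta}\delta\,\bar\Gamma .
$$

Here we used $\frac1T\sum_t\Gamma_t\le(\frac1T\sum_t\Gamma_t^2)^{1/2}$. Substituting $B=2e^{\beta/2}\sqrt H$ and $\delta\le T^{-1/2}$ gives the constant $144+24=168$. ∎

### B.3 Proof of Theorem 3.3

Take $\mathcal L(\theta,\lambda)=\mathbb E_\mu L(\theta,\mu)$, with independent $\mu_j\sim\mathrm{Bernoulli}(\lambda)$. This function is $C^1$, with $\mathcal L(0,1)=L_{\rm ICL}$ and $\mathcal L(\theta,0)=L(\theta,\mathbf 0)$. Fix $\lambda<1$ and $\theta\in(1-\lambda)\mathcal U$.

**Step 1: the normalizer.** Put $K=\sum_{j'\ne j}\mu_{j'}$ and $R_j=N/(K+(1-\lambda)N)$. Then $R\le R_j$ for every value of $\mu_j\in[0,1]$. We claim that

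$$
\mathbb E\,R_j^2\le25.\tag{7}
$$

If $\lambda\le\frac12$, then $R_j\le2$. Suppose $\lambda>\frac12$. The event $K=0$ contributes $(1-\lambda)^{N-3}\le1$. For $K\ge1$ we have $R_j^2\le6N^2/((K+1)(K+2))$. The identity

$$
\frac1{(K+1)(K+2)}\binom{N-1}K=\frac1{N(N+1)}\binom{N+1}{K+2}
$$

gives $\mathbb E\frac1{(K+1)(K+2)}\le\frac1{N(N+1)\lambda^2}$. So the event $K\ge1$ contributes at most $24$, proving (7).

**Step 2: curvature in one mask entry.** Let primes denote derivatives in $\mu_j$, and put $\epsilon_j=12e^{3\beta}R_j/N$. By (4), $\alpha_\nu:=e^{q_\nu\cdot k^c_j}/Z_\nu\le\epsilon_j$. Equation (1) gives

$$
o_\nu'=\alpha_\nu(v^c_j-o_\nu),\qquad o_\nu''=-2\alpha_\nu^2(v^c_j-o_\nu).
$$

Hence $\|o'_\nu\|\le2\epsilon_j$ and $\|o''_\nu\|\le4\epsilon_j^2$. From (6),

$$
L''=\mathbb E\bigg[\ell\cdot\Big\{\Big(\sum_\nu\frac{\langle\xi_\nu,o'_\nu\rangle}\sigma\Big)^2+\sum_\nu\frac{\langle\xi_\nu,o''_\nu\rangle}\sigma-\sum_\nu\frac{\|o'_\nu\|^2}{\sigma^2}\Big\}\bigg].
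$$

The vectors $o'_\nu$ and $o''_\nu$ are determined before $\xi_\nu$ is drawn. So the terms within each of the first two sums are orthogonal in $L^2$. Since $0\le\ell\le1$ and $\sigma\le1$,

$$
|L''|\le\frac{4P\epsilon_j^2}{\sigma^2}+\frac{4\sqrt P\,\epsilon_j^2}\sigma+\frac{4P\epsilon_j^2}{\sigma^2}\le\frac{12P\epsilon_j^2}{\sigma^2},
$$

uniformly over $\mu_j\in[0,1]$.

**Step 3: the derivative in $\lambda$.** Differentiating the product measure gives

$$
\partial_\lambda\mathcal L=\sum_j\mathbb E\big[L|_{\mu_j=1}-L|_{\mu_j=0}\big].
$$

By Taylor's theorem, the $j$-th difference is within $6P\epsilon_j^2/\sigma^2$ of $\partial_{\mu_j}L$ at either endpoint. Lemma B.3 and (7) then give

$$
|\partial_\lambda\mathcal L-\mathbb E\,p|\le\frac{21600\,e^{6\beta}P}{\sigma^2N}=:\chi_0 .
$$

Since $\nabla_\theta\mathcal L=\mathbb E\,g$, condition (3) holds with $\chi=24e^{2\beta}\delta R\,\Gamma+\chi_0$.

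**Step 4: conclusion.** We have $\Gamma\le\sum_\nu\|\xi_\nu\|/\sigma$, and this upper bound is independent of the mask. By (7), $\mathbb E\,R^2\Gamma^2\le25P^2d/\sigma^2$ at every step. Lemma B.1, (5) and Jensen's inequality now bound the excess loss by

$$
\frac{840\,e^{3\beta}\sqrt H\,P\sqrt d}{\sigma\sqrt T}+\chi_0 .\qquad∎
$$

### B.4 Proof of Theorem 3.4

Let $L_t$ be the loss at $z_t$ and $\lambda=1-t/T$, and let $G_t$ be its gradient in $z$. Let $u(W_t)$ be the memory (2) for the current weights. Put

$$
D=z_{t+1}-z_t,\qquad D^*=(0,\ u(W_t)/T).
$$

The point $z_t+D^*$ lies in $\Omega\times\frac{t+1}T\mathcal U$. The optimality condition for the projection therefore gives

$$
\langle\hat g_t,D-D^*\rangle\le\Lambda\langle D,D^*-D\rangle=\frac\Lambda2\big(\|D^*\|^2-\|D\|^2-\|D-D^*\|^2\big).
$$

Young's inequality gives

$$
\langle G_t-\hat g_t,D-D^*\rangle\le\frac{\|G_t-\hat g_t\|^2}{2\Lambda}+\frac\Lambda2\|D-D^*\|^2 .
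$$

By (5), $-\partial_\lambda L/T\le-\langle G_t,D^*\rangle+24e^{2\beta}\delta\,\Gamma_*/T$. Smoothness then gives

$$
L_{t+1}-L_t\le\langle G_t,D-D^*\rangle+\frac{24e^{2\beta}\delta\,\Gamma_*}T+\frac\Lambda2\Big(\|D\|^2+\frac1{T^2}\Big).
$$

Combine the three displays. The terms in $\|D\|^2$ and $\|D-D^*\|^2$ cancel. Since $\|D^*\|\le B/T$ and $\mathbb E\|G_t-\hat g_t\|^2\le V/J$,

$$
\mathbb E[L_{t+1}-L_t]\le\frac{\Lambda(B^2+1)}{2T^2}+\frac V{2\Lambda J}+\frac{24e^{2\beta}\delta\,\Gamma_*}T .
$$

Sum over $t=0,\dots,T-1$. ∎

## C. Construction of the Memory Features

Put $\tau=4\beta+\log(32/\delta)$. Let $\mathrm{cap}:\mathbb R\to[-\tau-1,\tau+1]$ be smooth, odd, nondecreasing and 1-Lipschitz, and equal to the identity on $[-\tau,\tau]$. For independent $w_1,\dots,w_M\sim\mathcal N(0,I_d)$, define

$$
\psi_w(q)=\exp\big(\mathrm{cap}(w\cdot q)-\|q\|^2/2\big),\qquad\phi_m=\psi_{w_m}/\sqrt M .
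$$

**Lemma C.1.** For $\rho\in(0,1)$, some $M=\tilde O(de^{16\beta}\delta^{-6})$ makes $\phi$ $\delta$-accurate with probability at least $1-\rho$. The hidden factor is logarithmic in $d$, $e^\beta$, $1/\delta$ and $1/\rho$.

*Proof.* Oddness gives $\psi_w(q)\psi_w(-q)=e^{-\|q\|^2}$ and $\psi_w(0)=1$, which proves (F2). For $\beta=0$, (F1) is immediate, so assume $\beta>0$.

**Bias.** Let $X=e^{w\cdot q-\|q\|^2/2}$ and $Y=e^{w\cdot k-\|k\|^2/2}$. Then

$$
\mathbb E\,X^iY^j=\exp\Big(\tfrac{i^2-i}2\|q\|^2+\tfrac{j^2-j}2\|k\|^2+ij\,q\cdot k\Big).
$$

In particular, $\mathbb E\,XY=e^{q\cdot k}$ and $\mathbb E(1+X)^2(1+Y)^2\le16e^{6\beta}$.

Since $\mathrm{cap}(t)\le\max(t,0)$, both $XY$ and $\psi_w(q)\psi_w(k)$ lie in $[0,(1+X)(1+Y)]$. They agree unless $|w\cdot q|>\tau$ or $|w\cdot k|>\tau$, an event of probability at most $4e^{-\tau^2/(2\beta)}$. By Cauchy–Schwarz,

$$
\big|\mathbb E\,\psi_w(q)\psi_w(k)-e^{q\cdot k}\big|\le8e^{3\beta-\tau^2/(4\beta)}\le\delta/4 .
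$$

The last step uses $\tau^2\ge4\beta\,(3\beta+\log(32/\delta))$, which is the AM–GM inequality.

**Uniform concentration.** Put $A=e^{\tau+1}=32e^{4\beta+1}/\delta$. On the ball $\|q\|^2\le\beta$ we have $\psi_w\le A$ and $\|\nabla\psi_w\|\le A(\|w\|+\sqrt\beta)$.

By Gaussian concentration, $\frac1M\sum_m\|w_m\|\le\sqrt d+1$ except with probability $e^{-M/2}$. On this event, $\langle\phi(q),\phi(k)\rangle$ and its expectation are both Lipschitz in each argument, with constant $A'=A^2(\sqrt d+\sqrt\beta+1)$.

Choose a $\delta/(8A')$-net of the ball with at most $(1+16A'\sqrt\beta/\delta)^d$ points. At each pair of net points, Hoeffding's inequality bounds the probability of a deviation above $\delta/4$ by $2\exp(-M\delta^2/(8A^4))$. Moving to the net changes the deviation by at most $\delta/2$. Together with the bias, this proves (F1) with probability at least $1-\rho$ once

$$
M\ge\frac{8A^4}{\delta^2}\Big(2d\log\big(1+16A'\sqrt\beta/\delta\big)+\log\frac4\rho\Big).\qquad∎
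$$

## D. Constructions for Section 4

### D.1 Proof of Corollary 4.1

Let $d=n_0+n$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The context consists of $r$ copies of the tokens $(j,c_j)$, so $N=rn_0$. The task tokens are $(i,x_i)$, from a separate part of the vocabulary. The first layer has two heads.

- **Head 1** has zero queries and keys. Token $(j,c_j)$ has value $c_j\mathbf e_j$, and task tokens have value zero.
- **Head 2** has query $\mathbf e_1$. Context keys and values are zero. Token $(i,x_i)$ has key $(\log r)\mathbf e_1$ and value $x_i\mathbf e_i$.

Assumption 2.1 holds with $\beta=1$. Each cache entry depends only on its own token, so masking the entry is the same as deleting the token.

With the full context and zero memory, the outputs at the last position are $rc/(rn_0+n)$ and $x/d$, padded with zeros. All $d$ informative coordinates have magnitude at least $1/d$. The remaining layers are position-wise ReLU networks. They multiply these coordinates by $2d$, clip them to $[-1,1]$, and evaluate $\Phi$ gate by gate.

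Take $\sigma^{-1}=2d\sqrt{2\log(4d/\varepsilon)}$. With probability at least $1-\varepsilon/2$, the noise moves none of these coordinates by more than $1/(2d)$. Clipping then recovers $(c,x)$ exactly. Hence $L_{\rm ICL}\le\varepsilon/2$ for the 0–1 loss.

Neither $\sigma$ nor $\beta$ depends on $r$. So polynomially large $r$ and $T$ make each error term in Theorem 3.3 at most $\varepsilon/4$. Lemma C.1 supplies accurate features with polynomial $M$. ∎

### D.2 Proof of Proposition 4.2

Parts (a) and (b) use one head, one task token and the logistic loss.

**(a)** Let $N=d=\lfloor e^\beta\rfloor$ and draw $c$ uniformly from $\{\pm1\}^N$. The input $x$ is uniform on $\{1,\dots,N\}$, and its label is $c_x$. Context token $j$ has key $\sqrt\beta\,\mathbf e_j$ and value $c_j\mathbf e_j$. Token $x$ has query $\sqrt\beta\,\mathbf e_x$, with zero key and value. The output logit is $6\langle\mathbf e_x,o\rangle$, so $\Gamma\le6$.

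With the full context and zero memory, $Z=e^\beta+N\le2e^\beta$. The margin is therefore at least $3$, and $L_{\rm ICL}\le\log(1+e^{-3})<0.05$.

As a function of $(\theta,\mu)$, the loss on input $x$ depends on $c$ only through $c_x$. So the labels of unseen inputs are independent of everything the learner observes. On such an input, the expected loss at $\mu=\mathbf 0$ is at least $\log2$. A fresh input is unseen with probability at least $1-T/N\ge\frac12$, and $\frac12\log2>0.34$.

**(b)** Take $d=M=1$, $\phi\equiv1$, and zero queries and keys. The context token has value $c\in\{\pm1\}$, the task token has value zero, and the label is $c$. The logit is $3f(o)$, where $f$ is smooth, vanishes for $|o|\le\frac1{16}$, and equals $\mathrm{sign}(o)$ for $|o|\ge\frac18$. Then $L_{\rm ICL}=\log(1+e^{-3})$.

If $b=0$, $0\le a\le1$ and $\mu\in\{0,1\}$, the output $o=\mu c/(1+\mu+a)$ is either zero or at least $\frac13$ in magnitude. In both cases the gradient vanishes. By induction, $\Delta_t=\theta^\circ=(1,0)$ for all $t$. The final logit is zero, so the final loss is $\log2$.

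**(c)** We use a known symmetry (see Barbero et al., 2024). Suppose positions are encoded by rotations of queries and keys, or not at all. On a string of identical tokens, induction over layers shows that every position has the same hidden state, and that this state does not depend on the string's length. This holds for all weights and widths. So the model cannot distinguish the inputs `a` and `aa`.

Now prepend a context token with value $1$, and give `a` value $0$. A head with uniform attention outputs $\frac12$ on the first input and $\frac13$ on the second, and a threshold separates them. ∎
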